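# DP-Pool: The Price of Hiding Update Patterns on Top of a Differentially Private Database

Claude

*Autonomous unpublished manuscript*

## Abstract

An owner who outsources a growing database can hide when records arrive by caching some records and uploading dummies. DP-Sync makes the update pattern differentially private in this way, and is meant to run on top of encrypted databases whose query leakage is also differentially private. We show that the two guarantees do not compose, and we determine the cost of making them compose.

Over $T$ steps, every strategy with logical gap $T^{o(1)}$ and $T^{1-\Omega(1)}$ dummies is broken by a single private count query. More precisely, let the database be $\varepsilon_0$-private, let the dummy rate be $\rho$, and let the end-to-end privacy loss lie strictly between $h\varepsilon_0$ and $(h+1)\varepsilon_0\le 1$. For fixed privacy parameters with small $\delta>0$, the optimal mean logical gap is $\Theta(\rho^{-1/(2h-1)})$. Under pure privacy the same bound holds up to a factor $\log T$. A new strategy, DP-Pool, attains the optimum. Every strategy that preserves arrival order needs gap $\Omega(1/\rho)$ for each fixed $h$.

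## 1 Introduction

Encryption hides the contents of an outsourced database, but the server still sees the time and size of each upload. Wang, Bater, Nayak and Machanavajjhala [16] call this leakage the *update pattern*. Their framework, DP-Sync, protects it with differential privacy (DP). The owner keeps arriving records in a first-in-first-out (FIFO) cache and uploads batches of noisy size, padded with dummies when the cache runs short. The costs are the dummies and the *logical gap*, the number of records still in the cache.

A central aim of that framework is to work with existing encrypted databases unchanged. Section 6 of [16] argues informally that it is directly compatible with the class L-DP of databases whose query leakage is differentially private. Its DP theorems, however, concern the update pattern alone, while the server sees both kinds of leakage.

The following example shows the difficulty. A building uploads timestamped sensor events, and no event waits more than an hour. Once an hour, the database reveals a noisy count of the rows that were inserted in that hour but carry an earlier timestamp. Each row affects one count, so the entire sequence of answers is $\varepsilon_0$-DP. Yet each answer is a noisy reading of the cache size at the start of the hour. Adding the visible number of earlier uploads gives a reading of the total number of events and dummies so far. A server that knows the other events can compare readings from before and after a moment of interest. As long as no dummy intervenes, every such pair measures the same secret again.

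There are two simple repairs. The owner can pad every batch, which forces many dummies or long waits. Or the database can divide its budget by the number of readings, which makes its answers much noisier. We determine the best trade-off between these costs over all synchronization strategies. Our contributions are as follows.

**An impossibility result.** The update pattern alone can be hidden with polylogarithmic gap and polylogarithmically many dummies, using private counters [3, 4, 6]. We prove that for every strategy this efficient, one $\varepsilon_0$-DP count query reveals the presence of some record with probability $1-o(1)$. This holds for every fixed $\varepsilon_0>0$, however the strategy randomizes or reorders its uploads.

**The optimal trade-off.** At dummy rate $\rho$, the optimal gap passes through the orders
$$\rho^{-1},\quad \rho^{-1/3},\quad \rho^{-1/5},\quad\dots$$
as the permitted privacy loss passes $\varepsilon_0,2\varepsilon_0,3\varepsilon_0,\dots$. Nothing is gained in the exponent between consecutive multiples. For polylogarithmic gap, the database's budget must shrink by a factor $\Theta(\log(1/\rho)/\log\log(1/\rho))$.

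**A composable synchronization algorithm.** DP-Pool pads its batches with older real records, drawn at random from a pool. It attains the optimal exponents with every differentially private database.

**The cost of preserving order.** DP-Sync requires records to be uploaded in arrival order. Under that requirement, the gap is $\Omega(1/\rho)$ for every constant multiple of $\varepsilon_0$.

## 2 Problem Statement

We seek synchronization strategies that meet three requirements.

**R1. End-to-end privacy.** The update pattern and the database's leakage must be jointly differentially private with respect to the owner's stream.

**R2. Black-box interoperability.** The strategy may assume only that the database is differentially private with respect to the rows it receives.

**R3. Efficiency.** The dummy rate and the mean logical gap must be small on every stream.

The problem is to determine which parameter values can be achieved together, with and without preserving arrival order.

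## 3 Model

### 3.1 Streams, Strategies and Tables

A *stream* $x=(x_1,\dots,x_T)$ has at most one record in each time step. Each record includes its arrival time. Two streams are *neighbors* if one is obtained from the other by adding a record.

A *strategy* is a randomized online algorithm that uploads a finite list $\gamma_t$ of rows at each time $t$. A row is either a dummy or an unmodified record that has arrived and has not been uploaded before. The *table* is $D=(\gamma_1,\dots,\gamma_T)$, and the *update pattern* is $y=(|\gamma_1|,\dots,|\gamma_T|)$. The *distance* between two tables with the same pattern is the number of positions where their rows differ.

A strategy is *order-preserving* if, whenever a record has been uploaded by time $t$, so have all earlier records.

### 3.2 Privacy Model

A randomized map $V$ is $(\varepsilon,\delta)$-DP if $\Pr[V(x)\in E]\le e^{\varepsilon}\Pr[V(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. By group privacy [7], inputs $k$ steps apart satisfy the same inequality with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$.

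**Definition 1 (Private database).** An *$\varepsilon_0$-DP database* is a randomized map $M$ from tables to leakage that is $(\varepsilon_0,0)$-DP, where tables are neighbors if they have the same pattern and are at distance one.

An example is a *count query*. It returns the number of real rows satisfying a predicate on arrival time and upload time, plus Laplace noise $\mathrm{Lap}(1/\varepsilon_0)$.

**Definition 2 (Composable strategy).** A strategy is *$(\varepsilon_0;\varepsilon,\delta)$-composable* if, for every $\varepsilon_0$-DP database $M$, the server's view $(y,M(D))$ is $(\varepsilon,\delta)$-DP as a function of the stream.

### 3.3 Evaluation Metrics

The logical gap $LG(t)$ is the number of records that have arrived but have not been uploaded by the end of step $t$. A strategy is *$(\rho,\Gamma)$-efficient* if, on every stream,
$$\mathbb E[\text{number of dummies}]\le\rho T,\qquad \frac1T\sum_{t=1}^T\mathbb E\,LG(t)\le\Gamma .$$

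Our main result is the following.

**Theorem 1.** *Fix an integer $h\ge1$ and a real $\lambda\in(h,h+1)$. There are $c,C>0$, depending only on $\lambda$, with the following property. Let*
$$0<\varepsilon_0\le\tfrac1{h+1},\quad \varepsilon=\lambda\varepsilon_0,\quad 0\le\delta\le c\varepsilon,\quad 0<\rho\le c,\quad T\ge \frac1{\varepsilon\rho^{3}}.$$
*Let $\Gamma^*$ be the infimum of those $\Gamma$ for which some $(\rho,\Gamma)$-efficient strategy is $(\varepsilon_0;\varepsilon,\delta)$-composable. Then*
$$\frac c\varepsilon\,\rho^{-1/(2h-1)}\;\le\;\Gamma^*\;\le\;\frac C\varepsilon\,\rho^{-1/(2h-1)}\min\Big\{\ln T,\ \ln\frac1\delta\Big\}.$$
*If the strategy must be order-preserving, then $\Gamma\ge c/(\varepsilon\rho)$.*

The upper bound follows from Theorems 3 and 7, and the lower bounds from Theorem 5. Proofs not given in the text are in Appendix A.

## 4 Record Synchronizing Algorithms

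### 4.1 FIFO Strategies

The strategies DP-Timer and DP-ANT of [16] upload a Laplace-perturbed number of rows from a FIFO cache. DP-Timer does so every $P$ steps, and DP-ANT whenever a noisy threshold is crossed. Both also flush $s$ rows every $f$ steps.

**Proposition 2.** *Let $P$ be an integer with $2\le P<f$ and $1/P+s/f<1$. Neither DP-Timer with period $P$ nor DP-ANT is $(\varepsilon_0;\varepsilon,0)$-composable for any $\varepsilon<\varepsilon_0\lfloor T/(2P)\rfloor$.*

The default parameters of [16] satisfy the hypothesis. The cause is that one extra record displaces every later record until it reaches a dummy. A composable strategy must keep this chain of displacements short.

### 4.2 Pool-Based Synchronization (DP-Pool)

DP-Pool has $h$ stages. Stage 1 receives the stream. Each stage before the last uploads almost all of its input without dummies and passes a few records to the next stage. The last stage pads with dummies.

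A stage first sets aside a pool of records. It then uploads each round's new records at once, padded from the pool. An extra record takes the place of one pool record. Because the pool is drained in random order, we can couple the two executions so that this displaced record is the last to leave the pool. No further row of the stage then changes.

**Parameters.** Given $h\ge1$, $\rho\in(0,1]$ and a synchronization budget $\varepsilon_s>0$, put
$$Q=\big\lceil(4/\rho)^{1/(2h-1)}\big\rceil,\qquad \varepsilon_1=\frac{\varepsilon_s}{2h-1}.$$
Each occurrence of $Z$ below is a fresh integer with $\Pr[Z=z]\propto e^{-\varepsilon_1|z|}$. There are two variants.

- In the *pure* variant, $K=\lceil\varepsilon_1^{-1}\ln(24T^2/\rho)\rceil$.
- In the *truncated* variant, $K=\lceil\varepsilon_1^{-1}\ln(4h/\delta)\rceil$ for a given $\delta\in(0,1)$, and $Z$ is conditioned on $|Z|\le K$.

Write $\mathrm{clip}(z)=\min\{\max\{z,0\},6KQ\}$.

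Stage $i$ divides time into consecutive *rounds* of length $KQ^{2i-1}$. For $i<h$, it groups its rounds into *epochs* of $Q$ rounds. A round of stage $i+1$ therefore consists of $Q$ epochs of stage $i$. Within a time step, the stages act in increasing order.

The operation $\mathsf{Draw}$ removes and returns a uniformly random record of the pool. It returns a dummy if the pool is empty.

**Algorithm 1: One epoch of stage $i<h$.**

1. Set $\mathit{Pool}\leftarrow\emptyset$, $\mathit{Rest}\leftarrow\emptyset$, $\tilde p\leftarrow0$ and $m\leftarrow0$.
2. At the end of each round, let $X$ be the set of records received in the round, and compute $\tilde c\leftarrow|X|+Z$.
   - *Filling round* (if $\tilde p<3KQ$). Add $X$ to $\mathit{Pool}$ and add $\tilde c$ to $\tilde p$.
   - *Draining round* (otherwise). Upload a batch of $b=\mathrm{clip}(\tilde c+K)$ rows, and add $b$ to $m$. The batch contains the $\min\{b,|X|\}$ oldest records of $X$, and each vacant row is filled by $\mathsf{Draw}$. Records of $X$ that do not fit go to $\mathit{Rest}$.
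3. After the last round, compute $\tilde n\leftarrow(\text{number of records received in the epoch})+Z$. Upload a *closing batch* of $\mathrm{clip}(\tilde n-K-m)$ rows, all filled by $\mathsf{Draw}$.
4. Pass $\mathit{Pool}\cup\mathit{Rest}$ to stage $i+1$.

**Algorithm 2: One round of stage $h$.**

1. At the end of the round, let $X$ be the set of records received, and compute $\tilde c\leftarrow|X|+Z$.
2. Upload $b=\mathrm{clip}(\tilde c+K)$ rows: the $\min\{b,|X|\}$ oldest records of $X$, padded with dummies. Records that do not fit stay with the owner.

All rows uploaded in one time step are sent in uniformly random order.

**Theorem 3.** *The pure variant is $(\rho,\,8hKQ+1)$-efficient. With probability at least $1-1/T$, its cache is empty at every multiple of $KQ^{2h-1}$.*

*In every execution of the truncated variant, $LG(t)\le8hKQ$ for all $t$, at most $\rho t$ dummies are uploaded by time $t$, and the cache is empty at every multiple of $KQ^{2h-1}$.*

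The truncated variant does not depend on $T$ and can run indefinitely. Each of the first $h-1$ stages lowers the rate of records by a factor of order $Q^2$, and the last stage gains one more factor $Q$. This accounts for the exponent $2h-1$.

## 5 Connecting with Differentially Private Databases

We now state the limits on composition. They hold even for strategies that see the whole stream in advance.

**Theorem 4.** *Fix $\varepsilon_0>0$ and $\alpha\in(0,1]$. For each $T$, take any $(T^{-\alpha},T^{o(1)})$-efficient strategy. There are two neighboring streams and one $\varepsilon_0$-DP count query such that the server identifies the stream with probability $1-o(1)$ as $T\to\infty$.*

**Theorem 5.** *Let $h\ge1$ be an integer, $\beta,\rho\in(0,1)$, $\bar\varepsilon=(h+1)\varepsilon_0\le1$ and $T\ge1/(\bar\varepsilon\rho^3)$. Suppose that a $(\rho,\Gamma)$-efficient strategy is $(\varepsilon_0;\varepsilon,\delta)$-composable, with $\varepsilon\le(1-\beta)\bar\varepsilon$ and $\delta\le\beta\bar\varepsilon/40$.*

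*(a) Let $q=\lfloor(\beta/(400\rho))^{1/(2h-1)}\rfloor$. If $q\ge2$, then $\Gamma\ge\beta q/(3200\,\bar\varepsilon)$. This holds even if composability is assumed only for single count queries.*

*(b) Let $c_0=10^{-7}\beta^2/(h+1)$. If the strategy is order-preserving and $\rho\le c_0$, then $\Gamma\ge c_0/(\bar\varepsilon\rho)$.*

The attack in part (a) surrounds the secret event with nested windows whose lengths grow by a factor $q$. In a window without dummies, arrivals minus uploads equals the net number of records that cross its boundary. If the gap is small compared with $q$, few records skip an entire layer between windows. A single count can then add up the crossings of many boundaries while keeping sensitivity one.

**Corollary 6.** *Fix $\varepsilon\in(0,1/2]$. Let $\rho\to0$, with $\rho^{-4}\le T\le\rho^{-O(1)}$ and $\ln^4(1/\rho)\le\Gamma\le\rho^{-o(1)}$. The supremum of the $\varepsilon_0$ for which some $(\rho,\Gamma)$-efficient strategy is $(\varepsilon_0;\varepsilon,0)$-composable is*
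$$\Theta\!\left(\varepsilon\,\frac{\ln\Gamma}{\ln(1/\rho)}\right).$$

**Databases that are not affected.** These results concern the class of all private databases. A database that leaks nothing beyond the pattern adds no privacy loss. FIFO strategies also remain safe if each query sees only the current multiset of rows and the query budgets sum to $\varepsilon_0$. Indeed, under a common pattern, the two FIFO caches always differ by at most one extra record, so each snapshot differs in at most one row. This is the kind of accounting used by Crypt$\epsilon$ [14], with which DP-Sync was evaluated. The problem arises when leakage depends on when rows were inserted, as it does under parallel composition [12] over upload periods.

## 6 Security Proofs

**Theorem 7.** *For every $\varepsilon_0>0$, the pure variant of DP-Pool is $(\varepsilon_0;\,h\varepsilon_0+\varepsilon_s,\,0)$-composable, and the truncated variant is $(\varepsilon_0;\,h\varepsilon_0+\varepsilon_s,\,\delta)$-composable.*

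For the proof, extend the stream with empty steps to a multiple of $KQ^{2h-1}$. Cutting the resulting tables back to time $T$ cannot increase their distance.

The *transcript* $w$ is the list of all noisy counts $\tilde c$ and $\tilde n$. It determines all batch sizes and which rounds are filling rounds. For any integer list $w$ of the right length, the *forced run* is the execution that uses the entries of $w$ as its noisy counts. In the next lemma, batches are compared as multisets.

**Lemma 8.** *Fix $w$. Consider two inputs to a stage that agree except for one extra record $r$ in one round. If the stage is $h$, its forced runs differ in at most one uploaded row. Otherwise, its forced runs can be coupled so that one of the following always holds.*

*(i) They differ in at most one uploaded row. The records passed on agree except for one extra record at the end of the epoch containing $r$.*

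*(ii) They differ in at most two uploaded rows, and the records passed on are identical.*

*Proof.* In stage $h$, the record $r$ replaces a dummy, replaces one record, or is not uploaded. Now consider an earlier stage, and couple all epochs not containing $r$ identically.

In the remaining epoch, all additions to the pool precede all draws. In the run without $r$, let $p$ be the pool size after filling. Number the vacant rows $1,\dots,V$ in order, including those of the closing batch. The draws amount to choosing a uniform ordering $(z_1,\dots,z_p)$ of the pool and putting $z_j$ in vacancy $j$. Vacancies after the $p$-th receive dummies. There are three cases.

*Case 1: $r$ arrives in a filling round.* Append $r$ to the ordering and swap it with the entry in a uniform position $\ell\in\{1,\dots,p+1\}$. This is a step of the Fisher–Yates shuffle, so it gives a uniform ordering of the enlarged pool.

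If $V\le p$, only vacancy $\ell$ can change. The extra record passed on is $z_\ell$ when $\ell\le V$, and is $r$ otherwise. This gives (i). If $V>p$, only vacancies $\ell$ and $p+1$ can change, and both pools are exhausted. This gives (ii).

*Case 2: $r$ arrives in a draining round that has no vacancy without $r$.* Either $r$ goes to $\mathit{Rest}$, or it replaces one record, which goes to $\mathit{Rest}$. The pools and vacancies are identical, so using the same ordering gives (i).

*Case 3: $r$ arrives in a draining round that has a vacancy without $r$.* Let $\ell$ be the first vacancy of that round, and put $r$ there. If $\ell>p$, use the same ordering. Then $r$ replaces a dummy, and (ii) holds.

If $\ell\le p$, use the ordering
$$(z_1,\dots,z_{\ell-1},z_{\ell+1},\dots,z_p,z_\ell).$$
It is uniform because $\ell$ is determined by $w$ and the input. In the original numbering, every vacancy $j\ne\ell$ with $j\le\min\{p,V\}$ still receives $z_j$. If $V\le p$, then $z_\ell$ is the one extra record passed on, and (i) holds. If $V>p$, then $z_\ell$ replaces the dummy in vacancy $p+1$ and both pools are exhausted, so (ii) holds. ∎

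*Proof of Theorem 7.* Let $x'$ be $x$ with an extra record at time $t_0$. Fix $w$, and apply Lemma 8 to the stages in order, using fresh randomness at each stage. Once the inputs to a stage agree, couple it and all later stages identically.

If outcome (ii) first occurs at stage $i\le h-1$, at most $(i-1)+2\le h$ rows differ. If it never occurs, at most $(h-1)+1$ rows differ. In each time step, align the equal rows and apply the same random permutation. The two forced tables $D_{x,w}$ and $D_{x',w}$ are then always at distance at most $h$. Group privacy for $M$ gives, for every event $E$,
$$\Pr[(y(w),M(D_{x,w}))\in E]\le e^{h\varepsilon_0}\Pr[(y(w),M(D_{x',w}))\in E].\tag{1}$$

The *number* of records that a stage passes on does not depend on which records are drawn. Hence the true count behind the $j$-th entry of $w$ is a deterministic function $c_j(x,w)$ of the stream and the earlier entries. It follows that
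$$\Pr\nolimits_x[w]=\prod_j\Pr[Z=w_j-c_j(x,w)],$$
and that the execution conditioned on $w$ is the forced run.

By the coupling, $c_j(x,w)$ and $c_j(x',w)$ differ by at most one. They can differ only for the rounds and epochs that contain $t_0$, and there are $2h-1$ of these. In the pure variant, therefore,
$$\Pr\nolimits_x[w]\le e^{(2h-1)\varepsilon_1}\Pr\nolimits_{x'}[w]=e^{\varepsilon_s}\Pr\nolimits_{x'}[w].\tag{2}$$
In the truncated variant, (2) holds unless one of these $2h-1$ noise values has absolute value $K$. That event has probability at most $(2h-1)\cdot2e^{-\varepsilon_1K}\le\delta$.

Multiply (1) by (2) and sum over $w$. The same argument applies with $x$ and $x'$ exchanged. ∎

## 7 Related Work

**Differentially private leakage.** Kellaris et al. [10] introduced differentially private leakage for outsourced databases. DP-Sync [16] defined update-pattern privacy and the logical gap, and IncShrink [17] extended the approach to materialized views. Sage [11] is an example of a system that accounts for privacy separately on blocks of a growing database.

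**Composition of differential obliviousness.** A synchronization strategy is a streaming form of differentially oblivious compaction, introduced by Chan, Chung, Maggs and Shi [3]. The closest work to ours is by Zhou, Shi, Chan and Maimon [18]. They observed that differential obliviousness need not compose, because neighboring inputs need not produce neighboring outputs. They proved a composition theorem for *neighbor-preserving* algorithms, extended in [19]. The final step of Theorem 7 is an instance of their principle, which is related to McSherry's stable transformations [12]. Our contributions are the optimal row distance for a given gap and dummy rate, and lower bounds on composability itself, whatever method is used to prove it.

Andersson et al. [1] study continual counting directly on edit-neighboring streams, in which an insertion shifts later entries. Chan, Shi, Zhao and Zhou [5] use a randomized FIFO buffer to turn such streams into streams of bins at Hamming distance at most two. Their distance counts whole bins. Here it counts rows, the exact batch sizes are public, and dummies are limited.

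**Continual observation.** Private counters [4, 6] have polylogarithmic error, and tight lower bounds are now known [2, 8]. Those bounds cannot yield the polynomial gaps in Theorem 1, which depend on which records are uploaded as well as how many.

**Related techniques.** Releasing random members of a pool is familiar from pool mixes [15]. Geometrically growing windows appear in the chronogram method [9]. Counts over nested windows are used to detect a missing point in a perturbed lattice [13].

## 8 Conclusion

A private update pattern and a private database need not form a private system. For an end-to-end loss strictly between $h\varepsilon_0$ and $(h+1)\varepsilon_0$, the optimal logical gap has order $\rho^{-1/(2h-1)}$. DP-Pool attains it, and for $h\ge2$ no order-preserving strategy can. For a fixed ratio $\varepsilon/\varepsilon_0$, our bounds differ by a factor of order $\min\{\log T,\log(1/\delta)\}$. We have not determined the optimal logarithmic factor, nor the behavior when $\varepsilon/\varepsilon_0$ is exactly an integer.

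## A Theorem Proofs

### A.1 Proof of Proposition 2

Let $M$ report the number of red records in each batch, plus independent $\mathrm{Lap}(1/\varepsilon_0)$ noise. Changing one row changes one count by at most one, so $M$ is $\varepsilon_0$-DP.

Start from an empty database. Let $x'$ have a record at every step, colored red exactly at odd times. Let $x$ be $x'$ without its first record. Consider the pattern consisting of the flushes and of one row at each multiple of $P$. It has positive probability under both strategies and both streams.

By time $t$, this pattern uploads $\lfloor t/P\rfloor+s\lfloor t/f\rfloor\le t-1$ rows, so no dummy is used. The $j$-th row is therefore the record from time $j+1$ under $x$ and from time $j$ under $x'$. Exactly one of these is red.

Since $f>P$, two consecutive multiples of $P$ cannot both be flush times. Hence at least $d=\lfloor T/(2P)\rfloor$ batches have a single row, and their red counts differ. Given the pattern, the density ratio of the answers is at least $e^{d\varepsilon_0}$ on one set of positive measure and at most $e^{-d\varepsilon_0}$ on another. Whatever the probability ratio of the pattern itself, the privacy loss is at least $d\varepsilon_0$ in one direction. ∎

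### A.2 Proof of Theorem 3

Suppose first that every noise value has absolute value at most $K$. We show by induction that each stage receives at most $2KQ$ records per round. This holds for stage 1, whose rounds have length $KQ$. Assume it for a stage $i<h$.

Before any filling round we have $\tilde p<3KQ$, so the pool holds at most $4KQ$ records. It therefore never holds more than $6KQ$. If draining begins, then $\tilde p\ge3KQ$, so the pool holds at least $2KQ$ records at that point.

A draining batch has $|X|+Z+K\le6KQ$ rows. It contains all of $X$ and has at most $2K$ vacancies. The pool can thus fill all vacancies in the draining rounds.

Let $p'$ be the pool size just before the closing batch. It equals the epoch's input minus $m$. The closing batch has $\max\{0,\,p'-(K-Z)\}$ rows, so it uses no dummy and leaves at most $2K$ records. A round of stage $i+1$ covers $Q$ such epochs, which completes the induction.

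Each stage holds at most $2KQ+6KQ$ records, so $LG(t)\le8hKQ$. Stage $h$ uploads all its input and at most $2K$ dummies per round. By time $t$ it has used at most $2t/Q^{2h-1}\le\rho t/2$ dummies. At the end of each of its rounds, all earlier stages have just ended an epoch, so the cache is empty. This proves the claims for the truncated variant.

In the pure variant, the number of noisy counts is at most
$$\sum_{j\ge1}\frac{T}{KQ^j}\le\frac{2T}{KQ}\le T.$$
Since $\Pr[|Z|>K]\le e^{-\varepsilon_1K}$, the assumption on the noise fails with probability at most $\rho/(24T)$. Each noisy count produces at most $6KQ$ rows, so at most $12T$ rows are uploaded in any execution. Failure therefore adds at most $\rho/2$ to the expected number of dummies and at most $1$ to the expected gap. ∎

### A.3 The Hard Streams and the Count Query

Fix an integer $k\ge1$ with $N=\lfloor T/k\rfloor\ge6$. Block $j$ is the time interval $((j-1)k,jk]$. Make each of the first $N$ blocks independently full or empty with probability $1/2$, and leave any remaining steps empty. A record consists only of its arrival time.

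Independently of the stream and the strategy, choose a target block $\tau$ uniformly from the integers in $(N/4,3N/4]$. There are at least $N/3\ge T/(4k)$ choices, so
$$\Pr[\tau=j]\le4k/T\quad\text{for every }j.\tag{3}$$
Let $\sigma\in\{0,1\}$ indicate whether block $\tau$ is full. The *context* consists of $\tau$ and the stream outside block $\tau$. Given the context, $\sigma$ is a fair bit.

**Lemma 9.** *Let $n,q\ge2$ be integers with $T\ge4kq^{2n-1}$, and take a $(\rho,\Gamma)$-efficient strategy. There are a count $C$ of real rows, whose predicate is determined by $\tau$, and a function $G$ of the context and the pattern, such that*
$$|C+G-nk\sigma|\le nW,$$
*where $W$ is a nonnegative integer random variable with*
$$\mathbb EW\le\frac{32\Gamma}q+8k\rho\,q^{2n-3}.$$

*Proof.* For $0\le j\le2n-1$, define the window
$$I_j=\{t:\ |\lceil t/k\rceil-\tau|<q^j\}.$$
These windows are nested and lie in $\{1,\dots,T\}$, and $I_0$ is the target block. Let $r(t)$ be the least $j$ with $t\in I_j$, or $2n$ if there is none. Define
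$$A(t)=n-\lceil r(t)/2\rceil,\qquad U(t)=\max\{0,\ n-1-\lfloor r(t)/2\rfloor\}.$$
Then $A=n$ on the target block, and $U=0$ outside $I_{2n-3}$.

Write $a$ and $u$ for a record's arrival and upload times, with $u=T+1$ if it is not uploaded. Set
$$C=\#\{\text{uploaded records with }A(a)>U(u)\},$$
$$G=\sum_{t=1}^TU(t)\,y_t-\sum_{\text{records outside block }\tau}A(a).$$
Every uploaded row is a record or a dummy, and $U(T+1)=0$. Hence
$$\sum_{\text{records}}\big(A(a)-U(u)\big)+G=nk\sigma+\sum_{\text{dummies}}U(\text{upload time}).\tag{4}$$

Call a record *good* if $|r(a)-r(u)|\le1$, and *bad* otherwise. A good record contributes exactly $A(a)-U(u)$ to $C$, as the following two cases show.

- If $r(u)\in\{2i,2i+1\}$ with $i\le n-1$, the record is uploaded and $U(u)=n-1-i$. Also $2i-1\le r(a)\le2i+2$, so $A(a)-U(u)\in\{0,1\}$.
- If $r(u)=2n$, then $r(a)\ge2n-1$, so $A(a)=U(u)=0$.

For a bad record, the two quantities differ by at most $n$. Let $W$ be the number of bad records plus the number of dummies uploaded in $I_{2n-3}$. Then (4) gives $|C+G-nk\sigma|\le nW$.

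To bound $\mathbb EW$, fix the stream and the execution and average over $\tau$. A dummy lies in $I_{2n-3}$ for at most $2q^{2n-3}$ values of $\tau$. By (3), dummies contribute at most $8k\rho q^{2n-3}$ in expectation.

If a record is bad, then for some $j$ one of $a,u$ lies in $I_j$ and the other lies outside $I_{j+1}$. Their block indices differ by at least $q^{j+1}-q^j+1$, so $u-a\ge kq^{j+1}/2$. Let $j^*$ be the largest $j\ge0$ satisfying this last inequality; if there is none, the record is never bad. The record can be bad only when $\tau$ is at distance less than $q^{j^*}$ from the block of $a$ or of $u$. This allows at most
$$4q^{j^*}\le\frac{8(u-a)}{kq}$$
values of $\tau$. Finally, $\sum_{\text{records}}(u-a)=\sum_tLG(t)$. By (3), the expected number of bad records is at most
$$\frac{4k}T\cdot\frac{8T\Gamma}{kq}=\frac{32\Gamma}q.\qquad∎$$

### A.4 Proof of Theorem 4

Fix $n\ge2$, and apply Lemma 9 with $k=1$ and $q=\lfloor T^{\alpha/(4n)}\rfloor$. Its hypotheses hold for large $T$, and $\mathbb EW\to0$.

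The database releases $C+\mathrm{Lap}(1/\varepsilon_0)$. The server adds $G$ and guesses $\sigma=1$ if the result is at least $n/2$. When $W=0$ we have $C+G=n\sigma$, so the error probability is at most $\mathbb EW+\frac12e^{-n\varepsilon_0/2}$. Some context achieves this bound, and it fixes the query and two neighboring streams. The error on either stream is at most twice the average. Since $n$ is arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 5

Put $n=h+1$ and $k=\lfloor1/\bar\varepsilon\rfloor$, so that $\bar\varepsilon=n\varepsilon_0$ and $1/2\le k\bar\varepsilon\le1$. Use the random streams of Section A.3.

**Lemma 10.** *For each context, let $F$ be a real function of the table that changes by at most one when one row is replaced. Under the hypotheses of Theorem 5,*
$$\mathbb E|F-nk\sigma|\ge\beta nk/25.$$

*Proof.* Fix a context. For each value of $\sigma$, let $e_\sigma$ be the conditional expectation of $|F-nk\sigma|$. The database that releases $F+\mathrm{Lap}(1/\varepsilon_0)$ is $\varepsilon_0$-DP.

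The function $\phi(z)=\Pr[z+\mathrm{Lap}(1/\varepsilon_0)\ge nk]$ is $(\varepsilon_0/2)$-Lipschitz, with $\phi(nk)=1/2$ and $\phi(0)=e^{-k\bar\varepsilon}/2$. The two streams differ by $k$ records, so group privacy gives
$$1-\varepsilon_0e_1\le e^{k\varepsilon}\big(e^{-k\bar\varepsilon}+\varepsilon_0e_0+2k\delta\big).$$
Here $k\varepsilon\le1$, $k(\varepsilon-\bar\varepsilon)\le-\beta/2$ and $2k\delta\le\beta/20$. Therefore
$$0.39\beta\le1-e^{-\beta/2}\le e\cdot\big(\varepsilon_0(e_0+e_1)+\beta/20\big).$$
It follows that $(e_0+e_1)/2\ge\beta/(25\varepsilon_0)\ge\beta nk/25$. Now average over contexts. ∎

*Proof of (a).* We have $q^{2h-1}\le\beta/(400\rho)$, and so
$$4kq^{2n-1}\le4k\,(q^{2h-1})^3\le1/(\bar\varepsilon\rho^3)\le T.$$
Thus Lemma 9 applies. Use Lemma 10 with $F=C+G$. The database needs to release only the noisy count, because the server can add $G$ itself. Since $2n-3=2h-1$, we obtain
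$$\frac\beta{25}\le\frac{32\Gamma}{qk}+8\rho q^{2h-1}\le\frac{32\Gamma}{qk}+\frac\beta{50}.$$
Hence $\Gamma\ge\beta qk/1600\ge\beta q/(3200\bar\varepsilon)$. ∎

*Proof of (b).* Let $L=\lfloor\beta/(400n\rho)\rfloor$. The hypotheses give $L\ge\beta/(800n\rho)$, $\beta L\ge1600$ and $4nL\le N$. The checkpoints $t_i=(\tau+iL)k$, for $-n\le i\le n$, therefore lie in $\{1,\dots,T\}$.

For $-n\le i<n$, let $C_i$ count the records that arrived by $t_i$ and were uploaded in $(t_i,t_{i+1}]$. Say that checkpoint $i$ *fails* if $C_i\ne LG(t_i)$. In that case, some record that arrived by $t_i$ is still cached at $t_{i+1}$. By order preservation, so is every record that arrived in $(t_i,t_{i+1}]$.

The number of these arrivals is $k$ times a $\mathrm{Binomial}(L,1/2)$ variable. By Chebyshev's inequality, it is below $kL/4$ with probability at most $4/L$. The gap grows by at most one per step, so its value at the end of a block is at most $k$ plus its average over the block. By (3), $\mathbb E\,LG(t_{i+1})\le k+4\Gamma$. Markov's inequality now gives
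$$\Pr[i\text{ fails}]\le\frac4L+\frac{4(k+4\Gamma)}{kL}=\frac{8+16\Gamma/k}L.$$

For $1\le j\le n$, the interval $J_j=(t_{-j},t_{j-1}]$ contains the target block. Let $X_j$ be the number of arrivals in $J_j$ outside that block, and put
$$f_j=C_{j-1}-C_{-j}+\sum_{t\in J_j}y_t-X_j,\qquad F=\sum_{j=1}^n\min\{k,\max\{0,f_j\}\}.$$
Each row affects at most one $C_i$, and each $C_i$ appears in one $f_j$. So Lemma 10 applies to $F$.

If neither checkpoint $-j$ nor checkpoint $j-1$ fails, then $C_{j-1}-C_{-j}$ equals the arrivals in $J_j$ minus the real uploads in $J_j$. In that case $f_j$ equals $k\sigma$ plus the number of dummies uploaded in $J_j$. By (3), the expected number of those dummies is at most $\rho T\cdot2nL\cdot4k/T=8nL\rho k$. In every case, the $j$-th term of $F$ is within $k$ of $k\sigma$. Hence
$$\frac\beta{25}\le\frac{\mathbb E|F-nk\sigma|}{nk}\le\frac{16+32\Gamma/k}L+8nL\rho.$$
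Since $8nL\rho\le\beta/50$ and $16/L\le\beta/100$, we conclude that $\Gamma\ge k\beta L/3200\ge c_0/(\bar\varepsilon\rho)$. ∎

### A.6 Proofs of Theorem 1 and Corollary 6

*Proof of Theorem 1.* For the lower bounds, apply Theorem 5 with $\beta=1-\lambda/(h+1)$. All its hypotheses hold when $c$ is small enough.

For the upper bound, apply Theorems 3 and 7 with $\varepsilon_s=(\lambda-h)\varepsilon_0$. Then $Q=O(\rho^{-1/(2h-1)})$. In the pure variant $K=O(\varepsilon^{-1}\ln T)$, because $T\ge1/\rho$. When $\delta>0$, the truncated variant has $K=O(\varepsilon^{-1}\ln(1/\delta))$. Take the better of the two. ∎

*Proof of Corollary 6.* For achievability, run the pure variant with
$$h=\lceil5\ln(1/\rho)/\ln\Gamma\rceil,\qquad\varepsilon_s=\varepsilon/2,\qquad\varepsilon_0=\varepsilon/(2h).$$
Then $Q=O(\Gamma^{1/5})$ and $hK=O(\ln^3(1/\rho))=O(\Gamma^{3/4})$. The gap is therefore at most $\Gamma$ for small $\rho$.

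Conversely, suppose that $\varepsilon_0$ is achievable. Then so is $\varepsilon_0'=\min\{\varepsilon_0,\varepsilon\}$. Let $h+1=\lfloor2\varepsilon/\varepsilon_0'\rfloor\ge2$, so that $4\varepsilon/3\le(h+1)\varepsilon_0'\le1$. Theorem 5(a) with $\beta=1/4$ shows that either $q<2$ or $q=O(\Gamma)$. In both cases $(1600\rho)^{-1/(2h-1)}=O(\Gamma)$, and hence $h=\Omega(\ln(1/\rho)/\ln\Gamma)$. Thus $\varepsilon_0'=O(\varepsilon\ln\Gamma/\ln(1/\rho))$. This is less than $\varepsilon$ for small $\rho$, so $\varepsilon_0'=\varepsilon_0$. ∎
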